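\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}_\nu}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,|\,#2)}
\newcommand{\KLp}[2]{\mathrm{KL}^{+}(#1\,|\,#2)}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\lead}{\widehat{a}^{\star}}
\newcommand{\cand}{\underline{a}}
\newcommand{\best}{a^{\star}}
\newcommand{\IMED}{\texttt{IMED}}
\newcommand{\KLUCB}{\texttt{KLUCB}}
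\newcommand{\IMEDUB}{\texttt{IMED-UB}}
\newcommand{\KLUCBUB}{\texttt{KLUCB-UB}}
\newcommand{\dIMEDUB}{\texttt{d-IMED-UB}}

\title{A Short Proof of Optimality for Forced-exploration Free\\ Unimodal Bandit Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian and Bernoulli bandits whose means are unimodal on a graph. For this problem, \citet{saber2020} introduced three strategies, \IMEDUB, \KLUCBUB{} and \dIMEDUB, and proved finite-time bounds that imply their asymptotic optimality. We give one short, self-contained proof for all three strategies and both reward families. The only probabilistic step is to bound the mean of a random variable $W$ that does not depend on the strategy. The rest is deterministic: the first arm to be pulled more than $W+1$ times is the optimal arm, and from then on no other well-sampled arm can be empirically best. The resulting bounds hold along each trajectory, have a smaller remainder term, and allow sub-optimal arms with equal means.
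\end{abstract}

\section{Introduction}

A stochastic bandit is a finite family $\nu=(\nu_a)_{a\in\cA}$ of unknown distributions, called arms, with means $(\mu_a)_{a\in\cA}$. In round $t\ge1$ a learner uses its past observations to pick an arm $a_t$, and receives a fresh sample $X_t$ of $\nu_{a_t}$. Its performance after $T$ rounds is measured by the \emph{regret}
\[
R(\nu,T)=\E\Big[\sum_{t=1}^T(\mu^\star-X_t)\Big],\qquad \mu^\star=\max_{a\in\cA}\mu_a .
\]
When the arms are unrelated, the best achievable growth rate of the regret was identified by \citet{lai1985}. It is attained, among others, by \KLUCB{} \citep{cappe2013} and by \IMED{} \citep{honda2015}.

\paragraph{Structured configurations.}
Known relations between the means can lower this rate \citep{graves1997}. Unimodality is a basic example. It was studied by \citet{yu2011}, and \citet{combes2014} found the optimal rate together with a strategy, \texttt{OSUB}, that attains it; see \citet{trinh2020} for a Thompson sampling counterpart. \texttt{OSUB} is forced to play the empirically best arm on a fixed schedule. \citet{saber2020} showed with \IMEDUB, \KLUCBUB{} and \dIMEDUB{} that no forcing is needed. \citet{saber2021} then analysed \IMEDUB{} for one-dimensional exponential families, and \citet{saber2024} and \citet{reveillard2025} considered means with several modes.

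\paragraph{Unimodal structure.}
The arms, at least two in number, are the vertices of a known undirected graph $G$. We write $\cV_a$ for the set of neighbours of $a$, and $d$ for the maximum degree. The distributions are either all Gaussian with variance $1$ and means in $\Theta=\mathbb{R}$, or all Bernoulli with means in $\Theta=(0,1)$. A configuration is \emph{unimodal} if it has a unique optimal arm $\best$, and $\best$ can be reached from every arm by a path along which the means strictly increase. The set of such configurations is denoted by $\cD$.

\paragraph{Goal.}
We look for a simpler proof of the main theorem of \citet{saber2020}, recalled below as Theorem~\ref{th:main}. The original proof sorts the rounds into several bad sets and bounds the expected size of each. It relies on two concentration lemmas, one of which is proved separately for each reward family. The argument is then adapted to each strategy, and \KLUCBUB{} requires an auxiliary random process and a monotonicity lemma for ratios of divergences. The concise analysis of \citet{saber2021} covers more reward families, but treats only \IMEDUB. It also decomposes the rounds into bad sets, calls on a separate deviation theorem, and leaves a remainder of order $\sqrt{\log T}$ where Theorem~\ref{th:main} has a constant.

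\paragraph{Contributions.}
Our proof is given in full in Section~\ref{sec:analysis} and uses no external result. It has three lemmas: two properties shared by the three strategies (Lemma~\ref{lem:strategy}), one expectation bound (Lemma~\ref{lem:W}), and a deterministic argument about the first arm whose number of pulls crosses a threshold (Lemma~\ref{lem:leader}). The last lemma is the main simplification. At this first crossing, the pulled arm has as many samples as the empirically best arm, and in that situation the three strategies obey the same rule. No bad set of rounds has to be counted, and no comparison of upper confidence bounds is needed at later times. The proof yields a pathwise statement (Theorem~\ref{th:path}) and reduces the remainder from order $d|\cA|^2\epsilon^{-6}\log(1/\epsilon)$ to order $|\cA|\epsilon^{-5}$.

Several ingredients come from earlier work. For the \IMED{} type strategies, Lemma~\ref{lem:strategy} is a rewriting of the empirical bounds of \citet{saber2020}. The terms $n\exp(n\,\mathrm{KL})$ that make up $W$ come from \citet{honda2015}, and \citet{honda2019} used them to analyse a variant of \KLUCB. We bound their mean with the basic inequality of the method of types \citep[Chapter~11]{cover2006}, used for bandits by \citet{maillard2011}. Random thresholds defined from the reward sequences appear in the analysis of \KLUCB{} by \citet[Chapter~10]{lattimore2020}. The most pulled arm is also central to sub-sampling strategies \citep{chan2020,baudry2020}, where it is singled out by the algorithm itself. To our knowledge, the argument of Lemma~\ref{lem:leader} is new.

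\paragraph{Notations.}
Let $N_a(t)$ be the number of pulls of $a$ in the first $t$ rounds and $\Delta_a=\mu^\star-\mu_a$, so that
\begin{equation}\label{eq:regret}
R(\nu,T)=\sum_{a\ne\best}\Delta_a\,\E[N_a(T)] .
\end{equation}
For $x,u$ in the closure $\overline\Theta$ of $\Theta$, the Kullback--Leibler divergence $\KL{x}{u}$ equals $(x-u)^2/2$ in the Gaussian case and $x\log\frac xu+(1-x)\log\frac{1-x}{1-u}$ in the Bernoulli case. We set $\KLp{x}{u}=\KL{x}{u}$ if $x<u$, and $\KLp{x}{u}=0$ otherwise. This function is non-increasing in $x$, and it is non-decreasing and continuous in $u$, with values in $[0,\infty]$. We use the conventions $0\times\infty=0$, $\log0=-\infty$ and $\log_+=\max(\log,0)$.

\section{Regret lower bound}

The following benchmark explains the form of the upper bounds. It plays no role in their proof. A strategy is \emph{consistent} if $\E[N_a(T)]=o(T^\gamma)$ for every $\nu\in\cD$, every $a\neq\best$ and every $\gamma>0$.

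\begin{proposition}[Lower bound; \citealp{combes2014}]\label{prop:lower}
Every consistent strategy satisfies, for every $\nu\in\cD$,
\[
\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ \ge\ c(\nu):=\sum_{a\in\cV_{\best}}\frac{\Delta_a}{\KL{\mu_a}{\mu^\star}} .
\]
\end{proposition}

\section{Forced-exploration free strategies}\label{sec:strategies}

We recall the three strategies of \citet{saber2020} and then state the results.

\paragraph{Notations.}
Let $\muh_a(t)$ be the empirical mean of arm $a$ after $t$ rounds, equal to $0$ if $N_a(t)=0$, and let $\muh^\star(t)=\max_a\muh_a(t)$. The \emph{leader} $\lead_t$ is a least pulled arm among those with empirical mean $\muh^\star(t)$. Each strategy starts from an arbitrary arm $a_1$. At each time $t\ge1$ it selects a \emph{candidate} $\cand_t\in\{\lead_t\}\cup\cV_{\lead_t}$, and then pulls an arm $a_{t+1}$. Ties are broken arbitrarily. All the indexes can be expressed through
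\[
J_a(t,u)=N_a(t)\exp\!\big(N_a(t)\,\KLp{\muh_a(t)}{u}\big),\qquad u\in\overline\Theta .
\]
This quantity is non-decreasing and continuous in $u$. It is at least $N_a(t)$, with equality when $u\le\muh_a(t)$.

\subsection{The \IMEDUB{} strategy}
The candidate minimizes over $\{\lead_t\}\cup\cV_{\lead_t}$ the index
\[
I_a(t)=N_a(t)\,\KL{\muh_a(t)}{\muh^\star(t)}+\log N_a(t)=\log J_a\big(t,\muh^\star(t)\big),
\]
and $a_{t+1}=\cand_t$.

\subsection{The \KLUCBUB{} strategy}
The candidate maximizes over $\{\lead_t\}\cup\cV_{\lead_t}$ the index
\[
U_a(t)=\sup\big\{u\in\overline\Theta:\ u\ge\muh_a(t),\ \ N_a(t)\,\KL{\muh_a(t)}{u}+\log N_a(t)\le\log N_{\lead_t}(t)\big\},
\]
with $\sup\emptyset=-\infty$, and $a_{t+1}=\cand_t$. Thus, for every $u\in\overline\Theta$ with $u\ge\muh_a(t)$,
\begin{equation}\label{eq:dual}
U_a(t)\ge u\iff J_a(t,u)\le N_{\lead_t}(t).
\end{equation}

\begin{remark}\label{rk:ties}
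The set above is empty when $N_a(t)>N_{\lead_t}(t)$, and \citet{saber2020} then put $U_a(t)=\muh_a(t)$. Since $\muh_a(t)\le\muh^\star(t)\le U_{\lead_t}(t)$, this matters only if $a$ ties with the leader. Their proof uses $N_{a_{t+1}}(t)\le N_{\lead_t}(t)$, so it assumes, as we do, that $a$ loses such a tie. Appendix~\ref{app:ties} shows that their theorem needs this assumption, and also analyses the strategy without it.
\end{remark}

\subsection{The \dIMEDUB{} strategy}
Here $G$ is a tree, and the candidate is that of \IMEDUB. If $\cand_t=\lead_t$, it is pulled. Otherwise, remove the edge between $\cand_t$ and $\lead_t$, and let $\cS_t$ be a subset of the component of $\cand_t$ that contains $\cand_t$. The pulled arm minimizes over $\cS_t$ the second order index
\[
N_a(t)\,\KLp{\muh_a(t)}{\muh_{\cand_t}(t)}+\log N_a(t)=\log J_a\big(t,\muh_{\cand_t}(t)\big).
\]
\citet{saber2020} build $\cS_t$ by dichotomy. Our analysis applies to any choice.

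\subsection{Asymptotic optimality of the three strategies}

Let $\epsilon_\nu=\min\{1-\mu^\star,\ \min_{a\ne b}|\mu_a-\mu_b|/4\}$ and $C_\epsilon=34\log(1/\epsilon)\,\epsilon^{-6}$. For arms such that $\mu_a+\epsilon<\mu_b-\epsilon$, write
\[
k_\epsilon(a,b)=\KL{\mu_a+\epsilon}{\mu_b-\epsilon}>0 .
\]
For $0<\epsilon<\epsilon_\nu$, define $1+\alpha_\nu(\epsilon)$ as the maximum of $\KL{\mu_a}{\mu_b}/k_\epsilon(a,b)$ over the pairs with $\mu_a<\mu_b$. Then $\alpha_\nu\ge0$ and $\alpha_\nu(\epsilon)\to0$ as $\epsilon\to0$. This function is no larger than the one of \citet{saber2020}.

\begin{theorem}[Upper bounds; \citealp{saber2020}]\label{th:main}
Let $\nu\in\cD$, $T\ge1$ and $0<\epsilon<\epsilon_\nu$, with $\epsilon\le4/5$. Under \IMEDUB{} and \KLUCBUB, and under \dIMEDUB{} if $G$ is a tree, every $a\in\cV_{\best}$ satisfies
\[
\E[N_a(T)]\le\frac{1+\alpha_\nu(\epsilon)}{\KL{\mu_a}{\mu^\star}}\log T+d|\cA|^2C_\epsilon+1 .
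\]
Every $a\notin\{\best\}\cup\cV_{\best}$ satisfies $\E[N_a(T)]\le d|\cA|^2C_\epsilon+1$ under \IMEDUB{} and \KLUCBUB, and
\[
\E[N_a(T)]\le\frac{1+\alpha_\nu(\epsilon)}{\min_{b\in\cV_{\best}}\KL{\mu_a}{\mu_b}}\,
\log_+\!\bigg(\frac{1+\alpha_\nu(\epsilon)}{\min_{b\in\cV_{\best}}\KL{\mu_b}{\mu^\star}}\log T\bigg)+d|\cA|^2C_\epsilon+1
\]
under \dIMEDUB.
\end{theorem}

\begin{remark}\label{rk:statement}
The original statement has no numerical cap on $\epsilon$, and has $\log$ in place of $\log_+$. Read literally, it fails for $\epsilon>1$ and for $T=1$ (Appendix~\ref{app:range}). Its proof uses lemmas that assume $\epsilon\le1/2$, so our range contains the one established there. The cap is automatic for Bernoulli rewards.
\end{remark}

We prove a stronger result, which involves only the local gap
\[
\delta_\nu=\min_{a\ne\best}\ \max_{b\in\cV_a}\,(\mu_b-\mu_a).
\]
Unimodality gives $\delta_\nu>0$, and clearly $\epsilon_\nu\le\delta_\nu/4$. When $G$ is a tree and $a\neq\best$, we denote by $r(a)$ the neighbour of $\best$ on the path from $a$ to $\best$.

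\begin{theorem}[Pathwise upper bounds]\label{th:path}
Let $\nu\in\cD$ and $0<\epsilon<\delta_\nu/2$. There is a random variable $W\ge0$ with
\[
\E[W]\le B_\epsilon:=8|\cA|(1+\epsilon)\,\epsilon^{-5}
\]
such that, under each of the three strategies, almost surely, for all $T\ge1$ and all $a\ne\best$,
\[
N_a(T)\le1+\max\{W,\ m_a(T)\},
\]
where
\[
m_a(T)=\begin{cases}
\log(T)/k_\epsilon(a,\best)&\text{if }a\in\cV_{\best},\\[2pt]
0&\text{if }a\notin\cV_{\best},\text{ under \IMEDUB{} and \KLUCBUB},\\[2pt]
\log_+\!\big(m_{r(a)}(T)\big)/k_\epsilon(a,r(a))&\text{if }a\notin\cV_{\best},\text{ under \dIMEDUB}.
\end{cases}
\]
\end{theorem}

Take expectations, use \eqref{eq:regret}, and let $T\to\infty$ and then $\epsilon\to0$. This shows that the three strategies match Proposition~\ref{prop:lower}, even on configurations with $\epsilon_\nu\le0$, about which Theorem~\ref{th:main} says nothing.

\begin{corollary}[Asymptotic optimality]\label{cor:opt}
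For every $\nu\in\cD$, we have $\limsup_{T\to\infty}R(\nu,T)/\log T\le c(\nu)$ under \IMEDUB{} and \KLUCBUB, and under \dIMEDUB{} if $G$ is a tree.
\end{corollary}

\section{Finite time analysis}\label{sec:analysis}

We first record what the three strategies have in common. We then define $W$, and show that an arm with more than $W$ pulls is pulled again only when the leader is $\best$. The theorems follow by looking at the last pull of each arm.

\subsection{Notations}

Fix $\nu\in\cD$ and $0<\epsilon<\delta_\nu/2$. By definition of $\delta_\nu$,
\begin{equation}\label{eq:gap}
\text{every arm }a\ne\best\text{ has a neighbour }b\text{ with }\mu_b>\mu_a+2\epsilon .
\end{equation}
Iterating \eqref{eq:gap} gives a path from $a$ to $\best$ along which the mean gains more than $2\epsilon$ at each step. Hence $\mu^\star>\mu_a+2\epsilon$. In a tree this is the only path from $a$ to $\best$, so $\mu_{r(a)}>\mu_a+2\epsilon$ whenever $a\ne r(a)$.

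As usual, we draw in advance an i.i.d.\ sequence of rewards for each arm $b$, whose $n$-th term is revealed by the $n$-th pull of $b$. Let $\muh_b^{\,n}$ be the average of its first $n$ terms, so that $\muh_b(t)=\muh_b^{\,n}$ when $N_b(t)=n\ge1$.

\subsection{Strategy-based empirical bounds}

\begin{lemma}[Empirical bounds]\label{lem:strategy}
Under each of the three strategies and at each time $t\ge1$, which we omit from the notation,
\begin{equation}\label{eq:chain}
N_{a_{t+1}}\ \le\ J_{a_{t+1}}(\muh_{\cand})\ \le\ N_{\cand}\ \le\ J_{\cand}(\muh^\star)\ \le\ N_{\lead}.
\end{equation}
Moreover, if $N_{\cand}=N_{\lead}\ge1$, then
\begin{equation}\label{eq:exploit}
J_b(u)\ge N_{\lead}\qquad\text{for all }b\in\cV_{\lead}\text{ and all }u\in\overline\Theta\text{ with }u>\muh^\star .
\end{equation}
\end{lemma}

\begin{proof}
The first and third inequalities in \eqref{eq:chain} hold because $J_a\ge N_a$. For the second, either $a_{t+1}=\cand$, or $a_{t+1}$ minimizes $a\mapsto J_a(\muh_{\cand})$ over a set containing $\cand$; and $J_{\cand}(\muh_{\cand})=N_{\cand}$. It remains to prove the fourth inequality and \eqref{eq:exploit}.

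Under \IMEDUB{} and \dIMEDUB, the candidate minimizes $a\mapsto J_a(\muh^\star)$, so $J_{\cand}(\muh^\star)\le J_{\lead}(\muh^\star)=N_{\lead}$. In the setting of \eqref{eq:exploit}, we have $J_b(u)\ge J_b(\muh^\star)\ge J_{\cand}(\muh^\star)\ge N_{\cand}=N_{\lead}$.

Under \KLUCBUB, we have $U_{\cand}\ge U_{\lead}\ge\muh^\star$, so $J_{\cand}(\muh^\star)\le N_{\lead}$ by \eqref{eq:dual}. In the setting of \eqref{eq:exploit}, we have $J_{\cand}(u)>N_{\cand}=N_{\lead}$. Applying \eqref{eq:dual} twice gives $U_b\le U_{\cand}<u$ and then $J_b(u)>N_{\lead}$.
\end{proof}

\subsection{Reliable means and reliable leader}

Define
\[
W=\sum_{b\in\cA}\ \sum_{\lambda=\mu_b\pm\epsilon}\ \sum_{n\ge1}\ n\,e^{n\KL{\muh_b^{\,n}}{\lambda}}\ \ind\big\{\lambda\text{ lies strictly between }\muh_b^{\,n}\text{ and }\mu_b\big\}.
\]
Terms with $\lambda\notin\Theta$ vanish. If $|\muh_b^{\,n}-\mu_b|>\epsilon$, then one term of $W$ is at least $n$. If $N_b(t)\ge1$ and $\muh_b(t)<\mu_b-\epsilon$, then $J_b(t,\mu_b-\epsilon)$ is itself a term of $W$, and if $N_b(t)=0$ it is zero. Therefore, for every arm $b$ and every time $t$,
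\begin{align}
N_b(t)>W\quad&\Longrightarrow\quad|\muh_b(t)-\mu_b|\le\epsilon,\label{eq:W1}\\
\muh_b(t)<\mu_b-\epsilon\quad&\Longrightarrow\quad J_b(t,\mu_b-\epsilon)\le W.\label{eq:W2}
\end{align}

\begin{lemma}[Integrable threshold]\label{lem:W}
$\E[W]\le B_\epsilon$. In particular, $W$ is almost surely finite.
\end{lemma}

\begin{proof}
Fix $b$, $n$ and $\lambda=\mu_b\pm\epsilon\in\Theta$, and write $\mu=\mu_b$. Let $\rho$ be the Lebesgue measure in the Gaussian case and the counting measure on $\{0,\dots,n\}$ in the Bernoulli case. The density of $n\muh_b^{\,n}$ with respect to $\rho$ at the point $s=nx$ is, respectively,
\[
\frac1{\sqrt{2\pi n}}\ e^{-n\KL{x}{\mu}}\qquad\text{or}\qquad\binom ns x^s(1-x)^{n-s}\ e^{-n\KL{x}{\mu}} .
\]
In both cases it is at most $e^{-n\KL{x}{\mu}}$. Next, $\partial_q\KL{x}{q}=(q-x)/v(q)$, where $v(q)=1$ or $v(q)=q(1-q)$. Since $v\le1$, whenever $\lambda$ lies between $x$ and $\mu$,
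\[
\KL{x}{\mu}-\KL{x}{\lambda}=\int_\lambda^\mu\frac{q-x}{v(q)}\,\mathrm{d}q\ \ge\ \int_\lambda^\mu(q-x)\,\mathrm{d}q=\frac{\epsilon^2}2+\epsilon|x-\lambda| .
\]
The corresponding points $s$ lie in a half-line $H$ with endpoint $n\lambda$. So the term of $W$ indexed by $(b,\lambda,n)$ has mean at most
\[
n\,e^{-n\epsilon^2/2}\int_He^{-\epsilon|s-n\lambda|}\,\rho(\mathrm{d}s)\ \le\ n\,e^{-n\epsilon^2/2}\sum_{j\ge0}e^{-\epsilon j}\ \le\ n\,e^{-n\epsilon^2/2}\Big(1+\frac1\epsilon\Big).
\]
Finally, $\sum_{n\ge1}ne^{-n\epsilon^2/2}=(2\sinh(\epsilon^2/4))^{-2}\le4\epsilon^{-4}$, and there are $2|\cA|$ pairs $(b,\lambda)$.
\end{proof}

From here on the argument is deterministic.

\begin{lemma}[Reliable leader]\label{lem:leader}
Let $M>W$ be an integer. If $N_{a_{t+1}}(t)\ge M$, then $\lead_t=\best$.
\end{lemma}

\begin{proof}
Let $\tau\le t$ be the first time at which $N_{a_{\tau+1}}(\tau)\ge M$.

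\emph{Step 1: $N_{\best}(\tau)=M$.} At time $\tau$ no arm has more than $M$ pulls, so all the terms of \eqref{eq:chain} equal $M$, and \eqref{eq:exploit} applies. Suppose that $\lead_\tau\ne\best$, and let $b$ be the neighbour of $\lead_\tau$ given by \eqref{eq:gap}. By \eqref{eq:W1},
\[
\muh_b(\tau)\le\muh^\star(\tau)\le\mu_{\lead_\tau}+\epsilon<\mu_b-\epsilon .
\]
Then \eqref{eq:exploit} and \eqref{eq:W2} give $M\le J_b(\tau,\mu_b-\epsilon)\le W$, a contradiction. Hence $\lead_\tau=\best$, and this arm has $M$ pulls.

\emph{Step 2: $\lead_t=\best$.} At time $t$, arm $\best$ has at least $M$ pulls by Step~1, and so does $\lead_t$ by \eqref{eq:chain}. By \eqref{eq:W1},
\[
\mu_{\lead_t}+\epsilon\ \ge\ \muh^\star(t)\ \ge\ \muh_{\best}(t)\ \ge\ \mu^\star-\epsilon .
\]
The only arm whose mean is within $2\epsilon$ of $\mu^\star$ is $\best$.
\end{proof}

\subsection{Upper bounds on the numbers of pulls}

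\begin{proof}[Proof of Theorem~\ref{th:path}]
Let $M=\lfloor W\rfloor+1$ and $a\ne\best$. If $N_a(T)\le M$, there is nothing to prove. Otherwise, let $t+1\le T$ be the last round in which $a$ is pulled, so that $N_a(t)=N_a(T)-1\ge M$. We show that $N_a(t)\le m_a(T)$.

By Lemma~\ref{lem:leader}, the leader at time $t$ is $\best$. It is not pulled, so the candidate $b=\cand_t$ belongs to $\cV_{\best}$. By \eqref{eq:chain}, the arms $a$, $b$ and $\best$ all have at least $M$ pulls, so \eqref{eq:W1} applies to each of them. The last inequality of \eqref{eq:chain} then gives
\[
N_b(t)\,k_\epsilon(b,\best)\le\log J_b\big(t,\muh^\star(t)\big)\le\log N_{\best}(t)\le\log T,
\]
that is, $N_b(t)\le m_b(T)$. If $a=b$, we are done. If $a\ne b$, the strategy is \dIMEDUB{} and $a\in\cS_t\setminus\{b\}$, so $a\notin\cV_{\best}$ and $b=r(a)$. The second inequality of \eqref{eq:chain} then gives
\[
N_a(t)\,k_\epsilon(a,b)\le\log J_a\big(t,\muh_b(t)\big)\le\log N_b(t)\le\log m_b(T).\qedhere
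\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\epsilon<\epsilon_\nu<\delta_\nu/2$, Theorem~\ref{th:path} gives $\E[N_a(T)]\le m_a(T)+B_\epsilon+1$. The inequality $1/k_\epsilon(a,b)\le(1+\alpha_\nu(\epsilon))/\KL{\mu_a}{\mu_b}$ bounds $m_a(T)$ by the announced leading terms. Lastly, $B_\epsilon\le d|\cA|^2C_\epsilon$, because $d|\cA|\ge2$ and $8\epsilon(1+\epsilon)\le12\le68\log(1/\epsilon)$ for $\epsilon\le4/5$.
\end{proof}

\section*{Conclusion}

The finite-time guarantees of \IMEDUB, \KLUCBUB{} and \dIMEDUB{} follow from one expectation bound and from the fact that only the optimal arm can be the first to exceed $W+1$ pulls. The argument also shows that the ranking of the neighbours by an index is inessential. Consider any strategy that pulls some $b\in\cV_{\lead_t}$ with $J_b(t,\muh^\star(t))<N_{\lead_t}(t)$ when there is one, and the leader otherwise. It satisfies \eqref{eq:chain} and \eqref{eq:exploit} with $\cand_t=a_{t+1}$, and so has the same guarantees as \IMEDUB.

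\appendix

\section{Details on the statement of Theorem~\ref{th:main}}

This appendix supports Remarks~\ref{rk:ties} and~\ref{rk:statement}. It is not used in Section~\ref{sec:analysis}.

\subsection{Ties in \KLUCBUB}\label{app:ties}

Suppose that $U_a(t)=\muh_a(t)$ when $N_a(t)>N_{\lead_t}(t)$, and that all ties are broken arbitrarily. Call $t$ \emph{irregular} if $N_{a_{t+1}}(t)>N_{\lead_t}(t)$. At a regular time, the pulled arm also maximizes the index of Section~\ref{sec:strategies}, so Lemma~\ref{lem:strategy} holds. At an irregular time, the pulled arm has the same empirical mean as the leader. For Gaussian rewards this almost surely never happens, and nothing changes. We turn to Bernoulli rewards.

\paragraph{Theorem~\ref{th:main} can fail.}
Take the path $1-2-3$ with means $(\eta,0.4,0.8)$, where $\eta\le0.1$, and take $\epsilon=0.05<\epsilon_\nu$. With probability at least $0.1$, the first reward of every arm is $0$, and then the first three rounds pull each arm once. After that, as long as arm $1$ returns $0$, one may choose arm $2$ as the leader, find all the indexes equal to $0$, and pull arm $1$. Hence $\sup_T\E[N_1(T)]\ge0.1/\eta$, which exceeds $d|\cA|^2C_\epsilon+1$ for small $\eta$.

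\paragraph{It holds if $\epsilon<\min_b\mu_b$.}
Assume that $\epsilon<\delta_\nu/2$ and that $\epsilon<\mu_b<1-\epsilon$ for all $b$. By Bertrand's postulate (for every integer $n\ge1$ there is a prime in $(n,2n]$), we may choose a prime $M$ with $W<M\le2W+2$. At the time $\tau$ of Lemma~\ref{lem:leader}, the pulled arm has exactly $M$ pulls, and by \eqref{eq:W1} its empirical mean is $j/M$ with $0<j<M$. This fraction is irreducible, so it is not the empirical mean of an arm with fewer pulls. Thus $\tau$ is regular, and Step~1 is unchanged. Step~2 shows that, from time $\tau$ on, any empirically best arm with at least $M$ pulls is $\best$. So a sub-optimal arm with at least $M$ pulls is pulled only at regular times, and the proof of Theorem~\ref{th:path} goes through with $2W+1$ in place of $W$ in the conclusion. For $\epsilon\le1/2$ we have $2B_\epsilon+1\le25|\cA|\epsilon^{-5}\le d|\cA|^2C_\epsilon$. Therefore, for every tie-breaking rule, Theorem~\ref{th:main} holds when $\epsilon<\min_b\mu_b$, and Corollary~\ref{cor:opt} holds as stated.

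\subsection{The range of $\epsilon$ and the outer logarithm}\label{app:range}

For Gaussian means $(-15,-10,-5)$ on the path $1-2-3$, we have $\epsilon_\nu=5/4$. If $1<\epsilon<5/4$, then $C_\epsilon<0$, and the bound $\E[N_1(T)]\le d|\cA|^2C_\epsilon+1$ fails when $a_1=1$. Some cap on $\epsilon$ is therefore needed.

With $\log$ in place of $\log_+$, the last bound of Theorem~\ref{th:main} equals $-\infty$ at $T=1$. For $T\ge2$, the plain logarithm can be restored by enlarging $\alpha_\nu$. Indeed, the resulting loss stays bounded as $\epsilon\to0$, uniformly in $T\ge2$, so below some $\epsilon_0(\nu)>0$ it is absorbed by $d|\cA|^2C_\epsilon-B_\epsilon$, which tends to infinity. For $\epsilon\ge\epsilon_0(\nu)$, increase $\alpha_\nu(\epsilon)$ until the argument of the outer logarithm is at least $1$ at $T=2$.

\end{document}
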